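# Information collection on a large random graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many edges must be measured to find the shortest path between two nodes of a large graph whose topology is known. We take an Erdős–Rényi graph with $n$ nodes and fixed mean degree $b>1$. The edge lengths have independent $\mathcal N(m,\sigma^2)$ priors, with $m>0$ and $\kappa=\sigma\sqrt{2\ln b}/m<1$. With exact measurements, the answer is $n^{\gamma^*+o(1)}$, where $\gamma^*=(1-\sqrt{1-\kappa^2})/2<1/2$. For every fixed $\gamma>0$, we also find the smallest opportunity cost attainable with $n^\gamma$ measurements, up to an error $o(\ln n)$. The knowledge gradient policy attains this cost when measurements are exact. Under Gaussian noise, so does a version that measures each chosen edge in a single batch of polylogarithmic size.

## 1 Introduction

Suppose that we hold a complete map of a large network, but do not know the lengths of its edges. We may measure a limited number of edges, anywhere and in any order, and must then commit to a path from a source to a destination. The map already tells us which routes have few edges, and most of the network is irrelevant to our decision. How much of it do we have to measure?

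This learning problem is due to Ryzhov & Powell (2011), who derived a knowledge gradient (KG) policy for it. They proved that KG is optimal for a single measurement, and that it finds the best path in the limit of infinitely many measurements on a fixed graph. In their experiments on small Erdős–Rényi graphs, KG visited few distinct edges, and they observed that the topology itself carries much of the information. We make this observation quantitative. The relevant budgets lie between the two ends covered by their theory: they grow with the graph, but cover a vanishing fraction of it.

The KG approach goes back to Gupta & Miescke (1996) and Frazier et al. (2008). For ranking and selection, its limiting allocations were found by Ryzhov (2016), and finite-time bounds were given by Wang & Powell (2018) and Li & Gao (2022). On graphs, Su (2016) showed that greedy rules with limited lookahead have no finite approximation ratio in the worst case. The lazy search methods of Dellin & Srinivasa (2016) resemble KG, in that they evaluate edges only on promising paths. Haghtalab et al. (2018) give worst-case guarantees for those methods in a model with blocked edges. Karntikoon et al. (2024) use a few probes of a known graph to estimate a distance, and construct graphs on which a few probes cannot locate a short path.

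For random graphs, the usual benchmark is the roughly $\sqrt n$ nodes visited by bidirectional search (Luby & Ragde (1989)). Alon et al. (2023) prove that this order is necessary on random regular graphs when the topology must also be discovered. When all edge lengths are known, the shortest path is well understood: see Bhamidi et al. (2017), Daly et al. (2023) and, for lengths of either sign, Ma & Maillard (2025). The first-order length of the shortest path, which we rederive along the way, belongs to that literature.

The closest results on the cost of finding a good path concern trees, and are due to Karp & Pearl (1983), Aldous (1992), Pemantle (2009) and Addario-Berry & Maillard (2020). From this work we borrow the idea of examining a segment at the moment when it is first queried. Our setting has two further difficulties: the path must arrive at a prescribed node, and the policy can use the map to seek out atypical parts of the graph. To our knowledge, neither the measurement exponent nor the tradeoff below has been determined before.

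We obtain three results, all for sparse Erdős–Rényi graphs with identical Gaussian priors satisfying $\kappa<1$. 1) We prove a closed-form lower bound on the opportunity cost of any adaptive policy with $n^\gamma$ measurements. 2) We show that KG, with batching if there is noise, matches this bound to first order for every $\gamma>0$. It does so without being told the budget. 3) We give a two-phase policy that uses $n^{\gamma^*+\epsilon}$ measurements and finds the shortest path exactly, or within $o(1)$ under noise. The lower bound shows that $\gamma^*$ cannot be reduced.

Section 2 gives the model and the main theorem. Section 3 analyzes KG, Section 4 proves the lower bound, and Section 5 treats the two-phase policy. The more technical proofs are in the Appendix.

## 2 Mathematical model

Let $G$ be an undirected graph on $n$ nodes, in which each pair is joined independently with probability $b/n$, for a fixed $b>1$. Fix two nodes $s$ and $t$. The edges have lengths $\mu_e\sim\mathcal N(m,\sigma^2)$, independent of each other and of $G$, where $m,\sigma>0$. Paths are always simple. For a path or edge set $p$, let $|p|$ be its number of edges and $L(p)=\sum_{e\in p}\mu_e$ its length. Let $V$ be the smallest length of an $s$–$t$ path.

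A policy $\pi$ sees $G$ and makes at most $N$ sequential measurements, possibly using randomization. A measurement of $e$ returns $\mu_e$ plus independent $\mathcal N(0,\lambda^2)$ noise, where $\lambda\ge0$ is fixed. The policy then selects an $s$–$t$ path $p^\pi$ and incurs the opportunity cost
$$C^\pi=L(p^\pi)-V.$$
We write $\mathbb E^k$ for the expectation given $G$ and the history at time $k$. We call $L^k(p)=\mathbb E^kL(p)$ the *estimate* of $p$, and let $V^k$ be the smallest estimate of an $s$–$t$ path. Only measurements are counted, not computation.

An event holds *w.h.p.* if its probability tends to $1$ as $n\to\infty$. The nodes $s$ and $t$ are connected with probability bounded away from zero, so such events still hold w.h.p. after conditioning on this.

### 2.1 The learning curve

Define
$$\ell=\log_b n,\qquad \kappa=\frac{\sigma\sqrt{2\ln b}}{m},\qquad \gamma^*=\frac{1-\sqrt{1-\kappa^2}}{2}.$$
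We assume throughout that $\kappa<1$. This says that the expected number of negative-length paths with $h$ edges leaving a node decays exponentially in $h$. Let
$$\psi(\gamma)=\left(\sqrt{\gamma^*(1-\gamma)}-\sqrt{\gamma(1-\gamma^*)}\right)^2\quad\text{for }0\le\gamma\le\gamma^*,\tag{1}$$
and let $\psi(\gamma)=0$ for $\gamma>\gamma^*$.

**Theorem 2.1.** *Suppose that $\kappa<1$ and $N=n^{\gamma+o(1)}$ for a fixed $\gamma>0$. Conditionally on $s$ and $t$ being connected, the following hold.*

1. *For every policy $\pi$ and every $\epsilon>0$, w.h.p. $C^\pi\ge(\psi(\gamma)-\epsilon)m\ell$.*
2. *The KG policy of Section 3.1, which uses batches if $\lambda>0$, satisfies $C^{KG}/(m\ell)\to\psi(\gamma)$ in probability.*
3. *If $\gamma>\gamma^*$, the opportunity cost of the policy of Section 5 tends to $0$ in probability. If also $\lambda=0$, that policy selects the shortest path w.h.p.*

The same curve describes the Bayesian objective, in which we average over the edge lengths on the given graph.

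**Corollary 2.1.** *Under the same assumptions, both $\inf_\pi\mathbb E(C^\pi\mid G)/(m\ell)$ and $\mathbb E(C^{KG}\mid G)/(m\ell)$ converge to $\psi(\gamma)$ in probability.*

For example, $b=3$, $m=500$ and $\sigma=115$ approximate the mean degree and the spread of true lengths in the equal-prior experiments of Ryzhov & Powell (2011). These values give $\gamma^*\approx0.03$.

From now on we rescale so that $m=1$, and write $c=1-\gamma^*$. Then $1/2<c<1$, $\kappa^2=4c\gamma^*$ and $2\sigma^2=\kappa^2/\ln b$. Define
$$F(\gamma)=2c\gamma+(1-\gamma)-\kappa\sqrt{\gamma(1-\gamma)}.\tag{2}$$
Expanding (1) gives $F(\gamma)=c+\psi(\gamma)$ for $\gamma\le\gamma^*$. We will see that $V/\ell\to c$.

Informally, (2) arises as follows. With $n^\gamma$ measurements, we can find about $n^\gamma$ nodes at distance $c\gamma\ell$ from $s$, and as many at that distance from $t$. The map shows about $n^\gamma$ paths with $(1-\gamma)\ell$ edges between these two sets, and we can afford to measure them all. The best of them is shorter than its mean by $\kappa\sqrt{\gamma(1-\gamma)}\,\ell$.

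### 2.2 Counting paths

The expected number of paths with $h$ edges is at most $b^h$ if one end is given, and at most $b^h/n$ if both are. Let $\varphi(u)=\mathbb Ee^{-u\mu_e}=e^{-u+\sigma^2u^2/2}$ and $\theta=(\ln b)/c$. Direct substitution gives
$$b\varphi(\theta)=1,\qquad e^{\theta c\ell}=n,\qquad b\varphi(\sigma^{-2})=b^{1-1/\kappa^2}<1.\tag{3}$$

Given $G$, fix an edge set $S$ and a policy. For $u>0$, Jensen's inequality gives $e^{-uL^k(S)}\le\mathbb E^ke^{-uL(S)}$. The right side is a martingale, so Doob's inequality yields
$$\mathbb P\left(\min\{L(S),\inf_kL^k(S)\}\le y\ \middle|\ G\right)\le e^{uy}\varphi(u)^{|S|}.\tag{4}$$
For $u=\theta$, the bound is $e^{\theta y}b^{-|S|}$. If $|S|\le r\ell$ and $x\ge0$, we also have the Gaussian tail bound
$$\mathbb P\left(L(S)\le|S|-x\ell\mid G\right)\le n^{-x^2/(\kappa^2r)}.\tag{5}$$

**Proposition 2.1.** *There is a constant $H\ge2$ such that, for any policy, the following hold w.h.p.*

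*(a) Every $s$–$t$ path with more than $H\ell$ edges has length greater than $2\ell$, and has estimate greater than $2\ell$ at all times.*

*(b) Every $s$–$t$ path has at least $\ell-\sqrt\ell$ edges, and $V\ge c\ell-\sqrt\ell$.*

*(c) Every path $p$ with at most $H\ell$ edges satisfies $e^{-\theta L(p)}\le n\ell^2$. If $p$ starts at $s$ or $t$, then $e^{-\theta L(p)}\le\ell^2$.*

*(d) All degrees are at most $\ell$, and $|\mu_e|\le\ell^{2/3}$ for all edges $e$.*

A *window* is an oriented path with exactly $R$ edges, where $R$ will be specified at each use. A node set is *$R$-closed* if it contains every path with at most $R$ edges whose two ends it contains. Intersections of $R$-closed sets are $R$-closed, so each set $U$ has a smallest $R$-closed superset $\bar U$. The next result is a form of the standard local sparsity of random graphs.

**Proposition 2.2.** *Fix $\alpha,r>0$ with $\alpha+r<1$, and let $R=\lfloor r\ell\rfloor$. W.h.p., every node set $U$ with $|U|\le n^\alpha$ satisfies $|\bar U|\le n^\alpha\ell^2$.*

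## 3 The knowledge gradient policy

### 3.1 The decision rule

The policy works in rounds, and in this section $k$ counts rounds. In each round it chooses an edge that has not been measured before, and measures it $M$ times. We take $M=1$ if $\lambda=0$, and $M=\lceil\ell^4\rceil$ otherwise. Valuing a batch rather than a single observation is a familiar device; see Frazier & Powell (2010).

If $\bar\mu_e$ is the batch average, the estimate of $e$ changes from $1$ to
$$\tilde\mu_e=1+\rho(\bar\mu_e-1),\qquad\rho=\frac{\sigma^2}{\sigma^2+\lambda^2/M}.$$
The variance of $\tilde\mu_e$ is $\tilde\sigma^2=\rho\sigma^2$. We may imagine that the batches for all edges are drawn in advance. Each error $\tilde\mu_e-\mu_e$ is a centered Gaussian with variance at most $\lambda^2/M$, so w.h.p.
$$\max_e|\tilde\mu_e-\mu_e|\le\ell^{-4/3}.\tag{6}$$

Let $p^k$ be a path attaining $V^k$. Let $V_e^k$ be the smallest estimate among $s$–$t$ paths that disagree with $p^k$ on whether to use $e$, with $V_e^k=\infty$ if there are none. By Theorem 3.1 of Ryzhov & Powell (2011), the expected decrease in $V^k$ from choosing an unmeasured edge $e$ is
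$$\tilde\sigma f\left(-\frac{V_e^k-V^k}{\tilde\sigma}\right),\qquad f(z)=z\Phi(z)+\phi(z),$$
where $\phi$ and $\Phi$ are the standard Gaussian density and distribution function. Their proof needs only that no path uses an edge twice.

Because $f$ is increasing, KG chooses an unmeasured edge attaining the *level*
$$T^k=\min\{V_e^k:e\text{ unmeasured}\}.$$
Ties may be broken by any rule based on the history. The policy stops when $T^k=\infty$ or it cannot afford another batch, and then selects $p^k$. If $\lambda=0$, a second measurement of an edge is worthless, so this is the policy of Ryzhov & Powell (2011) without modification.

Two facts follow directly from the definitions, for any real $x$.

**(K1)** If $T^k\le x$, the chosen edge lies on an $s$–$t$ path with estimate at most $x$.

**(K2)** If $T^k>x$, all $s$–$t$ paths with estimate at most $x$ have the same unmeasured edges, because each agrees with $p^k$ on every unmeasured edge.

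### 3.2 The growth of the level

Define
$$\tau(\gamma)=2c\gamma+1-\gamma.$$
This function is increasing, because $c>1/2$. In the next two propositions, KG is run without a budget limit.

**Proposition 3.1.** *Fix $0\le\gamma<1/2$ and $0<\eta<1/2$. W.h.p., $T^k>\tau(\gamma)\ell$ for some $k\le n^{\gamma+\eta}$.*

**Proof:** Let $\tau=\tau(\gamma)$, $r=1-\gamma-\eta$ and $R=\lfloor r\ell\rfloor$. Consider pairs $(p,W)$, where $p$ is an $s$–$t$ path with at most $H\ell$ edges and $W$ is a window of $p$. Call the pair *live* if $L^k(p\setminus W)\le\tau\ell-R$ for some $k$. By (3) and (4), the expected number of live pairs is at most
$$(H\ell)^2\,\frac{b^R}{n}\,e^{\theta(\tau\ell-R)}=n^{\gamma+\eta(1/c-1)+o(1)}.$$
Since $c>1/2$, we can choose $\alpha$ with $\gamma+\eta(1/c-1)<\alpha<\gamma+\eta$.

Let $U$ consist of $s$, $t$ and all nodes on the paths of live pairs. W.h.p. $|U|\le n^\alpha$. As $\alpha+r<1$, Propositions 2.1(d) and 2.2 show that $\bar U$ spans at most $n^\alpha\ell^3$ edges.

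We claim that, until the level first exceeds $\tau\ell$, every chosen edge lies inside $\bar U$. Suppose that this is true of the edges chosen so far. By (K1), the next edge lies on a path $p$ with $L^k(p)\le\tau\ell$. By Proposition 2.1(a), $|p|\le H\ell$.

*Case 1: $p$ has a window $W$ with no measured edge.* Then $L^k(W)=R$, so $(p,W)$ is live and $p$ lies in $U$.

*Case 2: every window of $p$ has a measured edge.* Each maximal unmeasured stretch of $p$ then has fewer than $R$ edges, and its ends lie in $\bar U$. Since $\bar U$ is $R$-closed, $p$ lies in $\bar U$.

This proves the claim. No edge is chosen twice, so the level exceeds $\tau\ell$ within $n^\alpha\ell^3\le n^{\gamma+\eta}$ rounds. $\square$

The next result says that KG cannot pass this level without having found a good path.

**Proposition 3.2.** *Fix $0<\gamma\le\gamma^*$ and $\epsilon>0$. W.h.p., if $s$ and $t$ are connected, there is an $s$–$t$ path $p^*$ with $L(p^*)\le(F(\gamma)+\epsilon)\ell$ and the following property. If $T^k>(\tau(\gamma)+\epsilon)\ell$ for some $k$, then $L^{k'}(p^*)\le(F(\gamma)+\epsilon)\ell$ for all $k'\ge k$.*

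The proof, in the Appendix, uses an induction that alternates between the two ends of the graph. Short paths measured near $t$ make edges near $s$ look promising, and (K2) forces KG to measure those edges. They in turn make further edges near $t$ look promising.

Taking $\gamma=\gamma^*$ and using Proposition 2.1(b), we find that, conditionally on connection,
$$V/\ell\to c\quad\text{in probability}.\tag{7}$$

### 3.3 Asymptotic performance of the KG policy

We now prove the upper bound in part 2 of Theorem 2.1. The matching lower bound is part 1.

**Proof:** Take $0<\gamma'<\min(\gamma,\gamma^*)$. Choose $\epsilon>0$ so small that $\gamma''=\gamma'+\epsilon/(2c-1)$ satisfies $\gamma''+\epsilon<\min(\gamma,1/2)$. Then $\tau(\gamma'')=\tau(\gamma')+\epsilon$.

By Proposition 3.1, w.h.p. the level exceeds $(\tau(\gamma')+\epsilon)\ell$ after at most $Mn^{\gamma''+\epsilon}\le N$ measurements. By Proposition 3.2, the selected path has estimate at most $(F(\gamma')+\epsilon)\ell$, and hence has at most $H\ell$ edges.

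Given the history, the length of that path differs from its estimate by a centered Gaussian with variance at most $\sigma^2H\ell$. This difference is $o(\ell)$ in probability. Now use (7), and let $\epsilon\to0$ and $\gamma'\to\min(\gamma,\gamma^*)$. $\square$

## 4 A lower bound for all policies

A policy may measure edges far from both ends and assemble a path from many fragments. We will show that every fully measured path contains a long window drawn from a small family. Membership in this family is independent of the lengths inside the window, so the best member cannot be much shorter than its mean.

### 4.1 Paths arriving at a given node

Call a path from $s$ or $t$ *admissible* if it has at most $H\ell$ edges, every subpath $p'$ satisfies $e^{-\theta L(p')}\le n\ell^2$, and every initial subpath satisfies $e^{-\theta L(p')}\le\ell^2$. Admissibility depends only on the path's own edge lengths. By Proposition 2.1(c), w.h.p. all paths from $s$ or $t$ with at most $H\ell$ edges are admissible.

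Let $X_s(z,j,y)$ be the number of paths $Q$ with $j$ edges that end at $z$ and have the following property: for some admissible $p_1$ from $s$ with $L(p_1)\le y$, the concatenation $p_1Q$ is a path. Define $X_t$ in the same way. The next bound is strong enough to hold at all nodes at once, including any that the policy singles out.

**Proposition 4.1.** *Fix $\epsilon>0$. There is an event $\mathcal G_0$, determined by $G$ and holding w.h.p., such that for all large $n$, all nodes $z$, all integers $0\le j\le\ell$ and all $y$,*
$$\mathbb P\left(\mathcal G_0,\ X_s(z,j,y)>n^\epsilon\left(1+e^{\theta y}b^j/n\right)\right)\le n^{-4}.$$
*The same holds for $X_t$.*

### 4.2 Proof of the lower bound

We prove part 1 of Theorem 2.1. For $\gamma\ge\gamma^*$ there is nothing to show, so let $\gamma<\gamma^*$. By (7), it suffices to show that $L(p^\pi)/\ell\ge F(\gamma)-o(1)$ in probability.

**Proof:** Fix a small $\epsilon>0$, and let $\alpha=\gamma+\epsilon$, $r=1-\gamma-2\epsilon$ and $R=\lfloor r\ell\rfloor$. Let $\mathcal G$ be the event that $\mathcal G_0$ holds, that the conclusion of Proposition 2.2 holds, and that $G$ has at most $n^2$ windows. This event is determined by $G$ and holds w.h.p.

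Extend the policy as follows: after selecting $p^\pi$, it measures every edge of $p^\pi$, provided that $|p^\pi|\le H\ell$. Let $U_k$ consist of $s$, $t$ and the ends of the first $k$ measured edges. For large $n$, we have $|U_k|\le n^\alpha$ throughout.

*Step 1: captured windows.* Call a window $W$ *captured* if some edge of $W$ is measured and, at the first time $k$ when this happens, $W$ lies in $\bar U_k$. The $k$th edge is chosen before it is observed. Therefore, given $G$, the noise and the policy's randomization, this event does not depend on the edge lengths in $W$.

Every fully measured $s$–$t$ path $p$ with $|p|\ge R$ contains a captured window. To see this, take the window of $p$ whose first measurement comes last, say at time $k$. At that time, every maximal unmeasured stretch of $p$ has fewer than $R$ edges, and its ends lie in $U_k$. Hence all of $p$ lies in $\bar U_k$.

*Step 2: counting.* For integers $0\le y_1,y_2\le2\ell$, let $\mathcal W(y_1,y_2)$ be the family of captured windows $W$ that extend to an $s$–$t$ path $p_1Wp_2$ in which $p_1$ and the reversal of $p_2$ are admissible and $L(p_i)\le y_i$. Write $y_i=c\beta_i\ell$ and $Y=\beta_1+\beta_2$. Ignoring the capture condition, (3) and (4) give
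$$\mathbb E|\mathcal W(y_1,y_2)|\le(H\ell+1)^2e^{\theta(y_1+y_2)}b^R/n\le n^{Y-\gamma}.\tag{8}$$

For a second bound, let $a=\min\{r,(1-\beta_1)_+\}$ and $j=\lfloor a\ell\rfloor$. Checking the cases $a=0$, $a=1-\beta_1$ and $a=r$ shows that
$$(\beta_1+a-1)_++(\beta_2+r-a-1)_+\le(Y-1)_+.\tag{9}$$
The node at position $j$ of a captured window belongs to the final closure $\bar U$. Thus
$$|\mathcal W(y_1,y_2)|\le\sum_{z\in\bar U}X_s(z,j,y_1)\,X_t(z,R-j,y_2).$$
On $\mathcal G$, this sum has at most $n^\alpha\ell^2$ terms. Apply Proposition 4.1 at every node. The exceptional event has probability at most $2n^{-3}$, and on $\mathcal G$ there are at most $n^2$ windows. By (9),
$$\mathbb E\left(|\mathcal W(y_1,y_2)|\,1_{\mathcal G}\right)\le n^{\gamma+(Y-1)_++4\epsilon}.\tag{10}$$
Together, (8) and (10) bound this expectation by $n^{\chi(Y)+4\epsilon}$, where
$$\chi(Y)=\min\{(Y-\gamma)_+,\ \gamma+(Y-1)_+\}.$$

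*Step 3: lengths.* Given $G$, the event $W\in\mathcal W(y_1,y_2)$ is independent of $L(W)$. We may therefore multiply the expected size of the family by the tail probability (5). Summing over the $O(\ell^2)$ pairs $(y_1,y_2)$, we find that w.h.p. every member of every family satisfies
$$L(W)\ge R-\kappa\sqrt{r(\chi(Y)+5\epsilon)}\,\ell.\tag{11}$$

If $L(p^\pi)>\ell$ we are done, since $F(\gamma)\le F(0)=1$. Otherwise, Proposition 2.1 gives $R\le|p^\pi|\le H\ell$, so $p^\pi=p_1Wp_2$ for a captured window $W$. Let $y_i=\max\{0,\lceil L(p_i)\rceil\}$. By Proposition 2.1(c), we have $y_i\le2\ell$ and $L(p_i)\ge y_i-o(\ell)$, and $W\in\mathcal W(y_1,y_2)$. Now (11) gives
$$L(p^\pi)/\ell\ge g(Y)-2\epsilon-\sqrt{5\epsilon}-o(1),\qquad g(Y)=cY+1-\gamma-\kappa\sqrt{(1-\gamma)\chi(Y)}.$$

*Step 4: minimization.* It remains to show that $g(Y)\ge g(2\gamma)=F(\gamma)$ for all $Y\ge0$.

- On $[\gamma,2\gamma]$, we have $\chi=Y-\gamma\le\gamma$. The derivative $c-\frac\kappa2\sqrt{(1-\gamma)/\chi}$ is nonpositive, because $\gamma\le\gamma^*(1-\gamma)/c$.
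- On $[2\gamma,1]$, we have $\chi=\gamma$, so $g$ is increasing.
- On $[0,\gamma]$, we have $g\ge1-\gamma$. This is at least $F(\gamma)$, since $2c\gamma\le\kappa\sqrt{\gamma(1-\gamma)}$ for $\gamma\le\gamma^*$.
- For $Y\ge1$, we have $\chi=Y-1+\gamma$. The inequality $\kappa\sqrt{(1-\gamma)\chi}\le\gamma^*(1-\gamma)+c\chi$ gives $g\ge2c(1-\gamma)$.

In the last case, using $2c\ge1$ and $\kappa\ge2\sqrt{\gamma(1-\gamma)}$,
$$2c(1-\gamma)-F(\gamma)\ge(1-2\gamma)-(1-\gamma)+2\gamma(1-\gamma)=\gamma(1-2\gamma)\ge0.$$
Letting $\epsilon\to0$ completes the proof. $\square$

## 5 A two-phase policy for finding the shortest path

Let $\gamma>\gamma^*$, fix $0<\epsilon<\gamma-\gamma^*$, and set $\varrho=c\gamma^*\ell$. Edges are measured in batches, as in Section 3.1. Call a path from $s$ or $t$ *open* if it has at most $H\ell$ edges, all of them are measured, and its estimate is at most $\varrho$. The paths with no edges are open.

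*Phase 1.* As long as some unmeasured edge touches the last node of an open path, measure it.

*Phase 2.* List all $s$–$t$ paths $p_1Qp_2$ in which $p_1$ and the reversal of $p_2$ are open and $|Q|\le(c+\epsilon)\ell$. Measure their remaining edges.

The policy selects the path with the smallest estimate among fully measured $s$–$t$ paths with at most $H\ell$ edges. If there is none, or if the budget runs out, it selects an arbitrary path. We now prove part 3 of Theorem 2.1.

**Proof:** By (6), open paths have length at most $\varrho+1$. By (4), the expected number of paths from $s$ or $t$ with such a length and at most $H\ell$ edges is at most $n^{\gamma^*+o(1)}$. Similarly, the expected number of triples that could be listed in Phase 2 is at most
$$\ell^{O(1)}e^{2\theta\varrho}b^{(c+\epsilon)\ell}/n=n^{\gamma^*+\epsilon+o(1)}.$$
Degrees and batch sizes are polylogarithmic, so the budget suffices w.h.p.

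Let $p$ be the shortest path. By (7) and Proposition 2.1(a), w.h.p. $|p|\le H\ell$. Let $p_1$ be the longest initial subpath of $p$ whose own initial subpaths all have length at most $\varrho-1$. Define $p_2$ likewise from $t$. By (6) and induction, both are open after Phase 1. If they cover $p$, then $p$ is fully measured.

Otherwise $p=p_1Qp_2$, and Proposition 2.1(d) gives $L(p_i)\ge\varrho-o(\ell)$. Put $w=1-2\gamma^*$. By (7), for any fixed $\eta>0$, w.h.p. $L(Q)\le(cw+\eta)\ell$.

Consider triples with $L(p_i)\le\varrho$, with $L(Q)\le(cw+\eta)\ell$, and with $|Q|=r\ell$ for some $r\in[c+\epsilon,H]$. By (4) and (5), their expected number for each $r$ is at most $n^{o(1)}$ times $n$ to the power
$$r-w-\frac{(r-cw-\eta)^2}{\kappa^2r}.$$
At $\eta=0$, this exponent equals $-w^2(r-c)^2/(\kappa^2r)$. For small $\eta$, it is therefore negative and bounded away from zero on $[c+\epsilon,H]$. Hence w.h.p. $|Q|\le(c+\epsilon)\ell$, and Phase 2 measures $p$.

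By (6), the selected path has length at most $V+2H\ell^{-1/3}$. If $\lambda=0$, it has length $V$. $\square$

## 6 Conclusion

On a sparse Erdős–Rényi graph with identical Gaussian priors and $\kappa<1$, a map of the network brings the cost of finding the shortest path down to $n^{\gamma^*+o(1)}$ exact measurements, with $\gamma^*<1/2$. Below that budget, the smallest opportunity cost follows the curve (1). KG attains this curve even though it values edges one at a time, while the gains come from segments whose number of edges grows with $n$.

Some questions remain open. With fixed positive noise, our analysis of KG relies on batching, and we do not know whether the original one-observation rule attains the curve. Above the threshold, we have shown that KG has opportunity cost $o(\ln n)$, but not that it finds the shortest path exactly. We have also not addressed the cost of computing the KG decision over simple paths when some estimates are negative.

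## 7 Appendix

### 7.1 Proof of Proposition 2.1

For (a), apply (4) with $u=\sigma^{-2}$. The expected number of violating paths is at most
$$n^{-1}e^{2\ell/\sigma^2}\sum_{h>H\ell}\left(b\varphi(\sigma^{-2})\right)^h,$$
which vanishes for large $H$ by (3).

For (b), the expected number of $s$–$t$ paths with fewer than $\ell-\sqrt\ell$ edges is $O(b^{-\sqrt\ell})$. The expected number with at most $H\ell$ edges and length below $c\ell-\sqrt\ell$ is at most $H\ell e^{-\theta\sqrt\ell}$. Longer paths are covered by (a).

For (c), the sum of $e^{-\theta L(p)}$ over paths with $h$ edges from a given node has mean at most $1$. By Markov's inequality, the expected number of violations is $O(1/\ell)$.

Part (d) follows from binomial and Gaussian tail bounds. $\square$

### 7.2 Proof of Proposition 2.2

If the current set is not $R$-closed, there is a path with between $2$ and $R$ edges whose ends are in the set and whose interior is outside it. Starting from $U$, add such paths one at a time. Let
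$$q=\left\lceil\frac{2n^\alpha}{1-\alpha-r}\right\rceil,\qquad v=n^\alpha+qR.$$
If the process stops within $q$ steps, then $|\bar U|\le v\le n^\alpha\ell^2$ for large $n$.

Otherwise, $G$ contains $q$ edge-disjoint paths whose interiors are disjoint from each other and from $U$, and whose ends all lie in $U$ or in these interiors. To count such configurations, choose $U$, then the interiors, and then the two ends of each path among at most $v$ nodes. Every configuration is obtained in at least $q!$ orders. Their expected number is therefore at most
$$(n+1)^{n^\alpha}\frac{(v^2Rb^R/n)^q}{q!}\le(n+1)^{n^\alpha}n^{-(1-\alpha-r-o(1))q}\to0.\qquad\square$$

### 7.3 Proof of Proposition 3.2

We choose a small $\eta>0$, and then a large integer $K$. Put $\delta=\gamma/K$, with $\gamma+\delta<1/2$. The constants in $O(\delta\ell)$ may depend on $\eta$, but not on $K$. All statements are for $n$ large in terms of both. We use Proposition 2.1(d) and (6) without further mention.

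*Step 1: two trees of short paths.* Consider first a Galton–Watson tree with Poisson($b$) offspring and the given edge lengths. A *block* is a downward path with $h_0$ edges, with length at most $(2c-1)h_0$, and with all edge lengths in $[-B,B]$. If $B=\infty$, the expected number of blocks starting at a node is
$$\exp\left(h_0\left[\ln b-\frac{(2\gamma^*)^2}{2\sigma^2}+o(1)\right]\right)=\exp\left(h_0[\theta(2c-1)+o(1)]\right)$$
as $h_0\to\infty$. We can therefore fix finite $h_0$ and $B$ so that this expected number $\xi$ satisfies $(1+\eta)\ln\xi\ge\theta(2c-1)h_0$. In particular, $\xi>1$.

A *stage* is a concatenation of $J=\lfloor\delta\ln n/\ln\xi\rfloor$ blocks. Every stage $S$ satisfies
$$L(S)\le(1+\eta)c\delta\ell,\qquad\sum_{e\in S}(|\mu_e|+1)=O(\delta\ell).\tag{12}$$

The ends of the stages starting at a node form generation $J$ of a supercritical branching process with mean $\xi$ and finite variance. For such a process, the size of generation $J$ divided by $\xi^J$ converges almost surely to a limit that is positive on survival (Athreya & Ney (1972), Chapter I). Let $q_0>0$ be the survival probability, and let $D=\lfloor n^\delta/\ell\rfloor$. Since $\xi^J$ has order $n^\delta$, a node has at least $D\sqrt\ell$ stage-descendants with probability tending to $q_0$.

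Say that a node has *rank $0$* if it has at least $D$ stage-descendants. The first $D$ of these are its *ports*, and we explore nothing below them. Say that it has *rank $i+1$* if, in addition, at least $D$ of its other stage-descendants have rank $i$. By induction and the law of large numbers, the probability of having rank $K$ is at least $q_0-o(1)$.

Now examine all nodes at depth $\lfloor\ln\ell\rfloor$. W.h.p., either there are none, or their number tends to infinity and one of them has rank $K$. Call such a node the *root*, and call the path leading to it the *stem*. The sum of $|\mu_e|+1$ over the stem is $o(\ell)$. Below the root, we retain a $D$-ary tree of stages, with $D^i$ nodes at *height* $i$ for $0\le i\le K$. Each of these nodes has $D$ ports.

Carry out this exploration in $G$, from both $s$ and $t$. It discovers at most $n^{\gamma+\delta+o(1)}=o(\sqrt n)$ nodes w.h.p. By the usual coupling, it agrees w.h.p. with the exploration of two independent, disjoint Galton–Watson trees. If either tree dies before depth $\lfloor\ln\ell\rfloor$, then $s$ and $t$ are not connected. We may thus assume that both trees have been constructed, and condition on the exploration. Pairs consisting of an undiscovered node and either a port or another undiscovered node have not been examined.

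*Step 2: links between the trees.* Let $A$ and $A'$ be sets of ports on opposite sides. A *link* is a path from $A$ to $A'$ whose interior nodes are undiscovered. Consider links with $h$ edges, where $2\le h\le\ell$ and
$$\max(|A|,|A'|)\,b^h/n\le n^{-\delta/3}.$$
Their expected number is $(1-o(1))\Lambda$, where $\Lambda=|A||A'|b^h/n\le\sqrt n$.

Given that a link $Q$ is present, the expected number of other links sharing an edge with $Q$ is $o(1)$. Indeed, such a link consists of subpaths of $Q$ and $d\ge1$ further pieces that meet $Q$ only at their ends. All these ends lie on $Q$, except that the first piece may start elsewhere in $A$ and the last may finish elsewhere in $A'$. If $d=1$, at most one of these exceptions occurs. The expected number is thus at most
$$O(\ell^3)\max(|A|,|A'|)\frac{b^h}{n}+\sum_{d\ge2}O(\ell)^{3d}\frac{\Lambda}{n^{d-1}}=o(1).$$

Janson's inequality (Janson et al. (2000), Chapter 2) bounds the probability of no link by $\exp(-\text{mean}+\Delta)$, where $\Delta$ is the expected number of pairs of distinct links sharing an edge. Here $\Delta=o(\Lambda)$, so this probability is at most $e^{-\Lambda/2}$. Moreover, if $\Lambda\to\infty$, Chebyshev's inequality and deletion of the overlapping links leave at least $\Lambda/2$ edge-disjoint links w.h.p.

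We use this in two ways. First, let $u$ be a node at height $i\ge1$ on either side. Take $A$ to be its $D$ ports, and $A'$ to be the $D^i$ ports of nodes at height $i-1$ on the other side. With $h=\lfloor(1-(i+\frac12)\delta)\ell\rfloor$, we have $\Lambda=n^{\delta/2+o(1)}$. So w.h.p. every such $u$ has a link.

Choose one link for each $u$, without looking at its edge lengths. The node that owns its far port is the *target* of $u$. Together with the tree paths, the link forms an $s$–$t$ path through $u$, which we call the *helper* of $u$. Let $p_0$ be the helper of one fixed node at height $1$. Its tree edges make up two stems and three stages.

Second, take all $D^{K+1}$ ports at height $K$ on each side, and let $h=\lfloor(1-\gamma-\frac32\delta)\ell\rfloor$. Then $\Lambda=n^{\gamma+\delta/2+o(1)}$. Without looking at edge lengths, choose at least $\Lambda/3$ such links that are edge-disjoint from each other and from $p_0$. These are the *main links*. In the rest of the proof, $h$ is their number of edges.

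The *support* of a main link $Q$ is the smallest set of tree nodes that contains the owners of its two end ports, and contains the parent and the target of each of its members of positive height. It has at most $2^{K+2}$ nodes.

*Step 3: a short main link with reliable helpers.* Condition also on $G$. The lengths of link edges still have their prior distribution. Let
$$\bar x=1-\kappa\sqrt{\gamma/(1-\gamma)}\in(0,1).$$
Call a main link $Q$ *short* if $|L(Q)-h\bar x|\le\sqrt h$.

Call any link $Q'$ *calm* if $L^k(Q')\le|Q'|+\delta\ell$ for all $k$. Call a main link $Q$ *reliable* if $Q$, the link of $p_0$, and the links of the helpers of all positive-height nodes in its support are calm.

Let $\mathbb P_Q$ be the law obtained by changing the mean length of each edge of $Q$ to $\bar x$, leaving the policy and its updating formula unchanged. When an edge of a link $Q'$ is measured, $L^k(Q')$ increases by $\tilde\mu_e-1$. Under $\mathbb P_Q$, given the past, this increment is Gaussian with nonpositive mean and variance at most $\sigma^2$. This holds whether or not $Q'$ overlaps $Q$. There are at most $\ell$ such increments, so the maximal inequality for the exponential supermartingale gives
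$$\mathbb P_Q(Q'\text{ is not calm})\le e^{-\delta^2\ell/(2\sigma^2)}=n^{-\delta^2/\kappa^2}.$$

On the event that $Q$ is short, the likelihood ratio is
$$\frac{d\mathbb P}{d\mathbb P_Q}=\omega\,e^{O(\sqrt\ell)},\qquad\omega=e^{-h(1-\bar x)^2/(2\sigma^2)}\ge n^{-\gamma}.$$
That event has constant probability under $\mathbb P_Q$. Consequently,
$$\mathbb P(Q\text{ short})=\omega n^{o(1)},\qquad\mathbb P(Q\text{ short and not reliable})\le\omega n^{-\delta^2/\kappa^2+o(1)}.$$

The number of short main links is binomial with mean at least $n^{\delta/2+o(1)}$, so w.h.p. it exceeds half its mean. By Markov's inequality, w.h.p. the number of short, unreliable main links is less than half that mean. Hence some main link $Q$ is both short and reliable.

Let $p^*$ be the $s$–$t$ path formed by $Q$ and the tree paths. By (12),
$$L(p^*)\le\left(2(1+\eta)c\gamma+(1-\gamma)\bar x+O(\delta)\right)\ell\le(F(\gamma)+\eta+O(\delta))\ell.\tag{13}$$

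*Step 4: KG must measure this path.* Suppose that $T^k>(\tau(\gamma)+\epsilon)\ell$. We take $\eta$ and then $\delta$ so small that every term $\eta+O(\delta)$ below, and in (13), is less than $\epsilon$.

The link of $p_0$ is calm, so $L^k(p_0)\le(1+O(\delta))\ell\le(\tau(\gamma)+\epsilon)\ell$. By (K2), we obtain the following rule:
$$\text{if }L^k(p)\le(\tau(\gamma)+\epsilon)\ell,\text{ then every edge of }p\setminus p_0\text{ is measured.}\tag{14}$$

Call a tree node *known* if all edges outside $p_0$ on its tree path from $s$ or $t$ are measured. By (12), the tree edges of $p_0$ can change an estimate by at most $O(\delta\ell)$. The tree path of a known node at height $i$ therefore has estimate at most $(1+\eta)c\,i\delta\ell+O(\delta\ell)$.

We show by induction on height that every node in the support of $Q$ is known. The roots are known, because the stems lie in $p_0$. Let $u$ be in the support at height $i\ge1$. Its parent and its target are known. Its helper consists of their two tree paths, three further stages, and a calm link. Since $i\delta\le\gamma$ and $2c>1$, the estimate of the helper is at most
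$$\left(2(1+\eta)c\,i\delta+1-i\delta+O(\delta)\right)\ell\le(\tau(\gamma)+\eta+O(\delta))\ell.$$
By (14), $u$ is known.

In particular, the owners of the two end ports of $Q$ are known. Since $Q$ is calm, the same calculation with $i=K$ gives $L^k(p^*)\le(\tau(\gamma)+\eta+O(\delta))\ell$. By (14), every edge of $p^*\setminus p_0$ is measured.

The link $Q$ shares no edge with $p_0$, so any unmeasured edges of $p^*$ are tree edges of $p_0$. For all $k'\ge k$, it follows that $L^{k'}(p^*)\le L(p^*)+O(\delta\ell)$. Together with (13), this proves the proposition. $\square$

### 7.4 Proof of Proposition 4.1

We may assume that $j\ge1$ and $z\ne s$, since otherwise $X_s\le1$. Fix an integer $q>5/\epsilon$, and write $\Lambda=1+e^{\theta y}b^j/n$.

Let $\mathcal G_0$ be the event that every connected subgraph with at most $q(H+1)\ell$ edges has cycle rank less than $x$. A violation contains a tree on $v=O(\ell)$ nodes together with $x$ extra edges. The expected number of these is at most
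$$\sum_v\binom nvv^{v-2}v^{2x}(b/n)^{v-1+x}\le\sum_v(eb)^vv^{2x}(b/n)^{x-1},$$
which vanishes if the constant $x$ is large enough. A connected graph of cycle rank less than $x$ has at most $2^x$ paths between any two nodes. If it has $O(\ell)$ edges, it therefore contains $O(\ell^2)$ paths.

A *spoke* is a path $p_1Q$ as in the definition of $X_s(z,j,y)$. For a sequence of $q$ spokes, let $\Gamma_i$ be the union of the first $i$, with $\Gamma_0=\{s,z\}$. Call the sequence *spreading* if every $\Gamma_i$ has cycle rank less than $x$ and, for every $i$, the final part $Q$ of the $i$th spoke contains an edge outside $\Gamma_{i-1}$. If $\mathcal G_0$ holds and $X_s>n^\epsilon\Lambda$, we can build at least $(n^\epsilon\Lambda/2)^q$ spreading sequences, since only $O(\ell^2)$ choices of $Q$ are excluded at each step.

To bound their expected number, condition on the presence and the edge lengths of $\Gamma=\Gamma_{i-1}$. The next spoke has a decomposition
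$$S_0E_1S_1\cdots E_dS_d.$$
Here each $S_a$ is a possibly trivial path in $\Gamma$, and each $E_a$ has no edge in $\Gamma$ and meets $\Gamma$ only at its ends. We have $1\le d\le x$, by the restriction on cycle rank. There are $\ell^{O(1)}$ choices for $d$, the paths $S_a$, and the numbers $h_a=|E_a|$. Given these, the expected number of choices for the paths $E_a$ is at most $b^{\sum h_a}/n^d$.

Since $Q$ has an edge outside $\Gamma$, the last piece $S_d$ lies within $Q$. The edges of $p_1$ in $\Gamma$ thus form one initial subpath and at most $d-1$ other subpaths. By admissibility, their total length $y'$ satisfies
$$e^{-\theta y'}\le\ell^{2d}n^{d-1}.$$

The other edges of $p_1$ number $h'\ge\sum h_a-j$, and their lengths are independent of the conditioning. By (4), they sum to at most $y-y'$ with probability at most $e^{\theta(y-y')}b^{-h'}$. Multiplying these bounds, the expected number of choices for the next spoke is at most
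$$\ell^{O(1)}e^{\theta y}b^j/n\le\ell^{O(1)}\Lambda.$$

The expected number of spreading sequences is therefore at most $\ell^{O(1)}\Lambda^q$. By Markov's inequality, the probability in the proposition is at most $\ell^{O(1)}n^{-\epsilon q}\le n^{-4}$. The argument for $X_t$ is symmetric. $\square$

### 7.5 Proof of Corollary 2.1

Policies may depend on $G$, and $C^\pi\ge0$. The lower bound thus follows from part 1 of Theorem 2.1.

For KG, let $\hat V$ be the estimate of the selected path, and let $\hat{\mathbb E}$ denote expectation given the final history. Then $\mathbb E(C^{KG}\mid G)=\mathbb E(\hat V-V\mid G)$. By Section 3.3, the selected path's length differs from $\hat V$ by $o(\ell)$ in probability. Part 2 of Theorem 2.1 then gives $(\hat V-V)/\ell\to\psi(\gamma)$ in probability. It remains to check uniform integrability given $G$.

W.h.p., $G$ contains an $s$–$t$ path with at most $2\ell$ edges, for instance the path $p_0$ of Section 7.3. Let $p$ be such a path, chosen as a function of $G$. W.h.p., we also have $\sum_{p'}\varphi(\sigma^{-2})^{|p'|}\le1$, where the sum runs over all $s$–$t$ paths, because this sum has mean $O(1/n)$ by (3).

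On such graphs, $\mathbb E(e^{-V/\sigma^2}\mid G)\le1$ and $V\le L(p)$, so $\mathbb E(V^2\mid G)=O(\ell^2)$. Since $\hat{\mathbb E}V\le\hat V\le\hat{\mathbb E}L(p)$, we also have $\mathbb E(\hat V^2\mid G)=O(\ell^2)$. These bounds give the required uniform integrability. $\square$
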